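# Optimization of conditional risk measures over information flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk obtained by iterating a conditional risk measure depends on the order in which information arrives. We ask how large and how small it can be made by choosing a filtration with $n$ dates. We determine both extremes to first order in $n$, for every Borel law-invariant monetary risk measure, convex or not, and for a class of losses that includes sums of order $n$ bounded conditionally i.i.d. terms. Each extreme is an entropic risk with an optimized index, corrected by a fixed amount per date. When the number of dates is unrestricted, we obtain two-sided entropic estimates for every bounded loss. For conditional monotone mean–variance with index $\beta$, the worst case equals the conditional entropic risk with index $2\beta$, up to the sharp error $(\ln(e-1)-\frac{e-2}{e-1})/\beta$. As an application, portfolio selection against the worst information flow reduces asymptotically to entropic portfolio selection.

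## 1. Introduction

Conditional convex risk measures assess a position in the light of the information contained in a $\sigma$-algebra $\mathcal F$. Two basic examples are the conditional entropic risk measure $\rho_\gamma$ and the conditional monotone mean–variance risk measure $V_\beta$. The latter was introduced in static form by Maccheroni, Marinacci, Rustichini and Taboga [15] and in conditional form by Filipović, Kupper and Vogelpoth [8]. Guo [9] minimized both over sets of returns. He obtained an optimality criterion for $V_\beta$, and existence and uniqueness for $\rho_\gamma$ under a mean constraint and a norm constraint. In those problems the information is fixed and the position is chosen.

With several dates, conditional risk measures are composed backwards along a filtration [5]. The two examples then behave differently: the iterated $\rho_\gamma$ does not depend on the intermediate $\sigma$-algebras, while the iterated $V_\beta$ does. Kupper and Schachermayer [13] proved that the entropic family is essentially the only law-invariant one without this dependence. Lacker [14] characterized when intermediate information always moves the risk in one direction, and Dillenberger [7] studied the corresponding question for preferences. For coherent risk measures, Xin and Shapiro [19] and Iancu, Petrik and Subramanian [11] compared iterated with static risk. A related extremal problem, for variance swaps over all martingales with a given terminal law, was solved by Hobson and Klimmek [10].

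This paper fixes the position and chooses the information: *how far can $n$ dates of disclosure move the iterated risk?* Write $K_\gamma(X)=\gamma^{-1}\ln Ee^{\gamma X}$ for the entropic risk of a loss $X$. For a law-invariant risk measure $R$, put
$$\Delta^+(\gamma)=\sup_Y\{R(Y)-K_\gamma(Y)\}.$$
It is easy to see that no filtration with $n$ dates produces a risk above
$$\min_\gamma\{K_\gamma(X)+n\Delta^+(\gamma)\}.$$
Our main result, Theorem 4.3, shows that this bound is attained up to $o(n)$ for every regular sequence of losses, and gives the corresponding formula for the infimum. Neither convexity nor smoothness of $R$ is required. We know of no published result that identifies these extremes for a general $R$. Theorem 4.4 treats an arbitrary bounded loss with unrestricted dates, and Theorem 4.6 gives a sharp relation between the two risk measures of [9].

The proof of Theorem 4.3 rests on a controlled version of a theorem of Aubrun and Nechita [1]; see also Mu, Pomatto, Strack and Tamuz [16]. That theorem gives stochastic domination between long i.i.d. sums when one step law has the smaller entropic risk at every index. Here a suitable step law is available for each index separately, and we must switch between these laws adaptively. The switching rule is borrowed from online gradient methods [20].

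Section 2 collects definitions and quoted results. Section 3 proves the easy bounds and reduces the construction of filtrations to that of finite trees. Section 4 contains the main theorems and their consequences for portfolio selection.

## 2. Some fundamentals on conditional risk measures and information flows

Let $(\Omega,\mathcal E,P)$ be a probability space and $\mathcal F$ a sub-$\sigma$-algebra of $\mathcal E$. As in [9], $L^p_{\mathcal F}(\mathcal E)=L^0(\mathcal F)\cdot L^p(\mathcal E)$, and $\bigvee$, $\bigwedge$ denote essential suprema and infima. A position $x$ has loss $X=-x$.

For laws on the line, $\nu\preceq\mu$ means $\nu((t,\infty))\le\mu((t,\infty))$ for all $t$. Sets of laws carry the Borel structure of weak convergence. Functionals and orders on laws are also applied to random variables.

**Definition 2.1.** A *risk functional* is a real Borel function $R$ on the compactly supported laws such that:

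1. $R(X)\le R(Y)$ whenever $X\preceq Y$;
2. $R(0)=0$ and $R(X+c)=R(X)+c$ for real $c$.

For $X\in L^\infty_{\mathcal F}(\mathcal E)$ and $\mathcal F\subset\mathcal G\subset\mathcal E$, we denote by $R(X|\mathcal G)$ the value of $R$ at the regular conditional law of $X$ given $\mathcal G$, as in [14].

A risk functional is 1-Lipschitz for the supremum norm. Its *reflection* $\check R(X)=-R(-X)$ is again a risk functional. Quantiles are risk functionals. So are all normalized law-invariant convex risk measures, written in terms of losses; they are Borel because they have the Fatou property [12].

**Example 2.2.** Extend the family $K_\gamma$ by $K_0=E$, $K_{+\infty}=\operatorname{ess\,sup}$ and $K_{-\infty}=\operatorname{ess\,inf}$. For bounded $X$, the map $\gamma\mapsto K_\gamma(X)$ is continuous and nondecreasing on $[-\infty,+\infty]$. Each $K_\gamma$ is additive on independent sums and has the tower property, and $\check K_\gamma=K_{-\gamma}$. The conditional entropic risk measure is $\rho_\gamma(x)=K_\gamma(-x|\mathcal F)$.

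For real $\gamma\neq0$ put $\phi_\gamma(t)=e^{\gamma t}/\gamma$, and put $\phi_0(t)=t$. These functions are strictly increasing, and $\phi_\gamma(K_\gamma(X))=E\phi_\gamma(X)$.

**Example 2.3.** For $\beta>0$ let
$$\ell_\beta(t)=\frac{((1+\beta t)^+)^2-1}{2\beta},\qquad R_\beta(X)=\inf_{c\in\mathbb R}\{c+E\ell_\beta(X-c)\}.\tag{2.1}$$
For square-integrable $X$ it is known [3, 4] that
$$R_\beta(X)=\sup\Big\{E[ZX]-\frac{EZ^2-1}{2\beta}:\ Z\in L^2_+,\ EZ=1\Big\}.$$
We have $V_\beta(x)=R_\beta(-x|\mathcal F)$ on $L^2_{\mathcal F}(\mathcal E)$; in the notation of [9, Theorem 3.10], the minimizer in (2.1) is $1/\beta-k_x$. Since $\ell_\beta$ is bounded below, (2.1) defines a monotone Borel functional, with extended values, on all laws on $[-\infty,+\infty]$. We use this extension when iterating unbounded losses.

**Definition 2.4.** An *information flow with $n$ dates* is a chain $\mathbb F$ of $\sigma$-algebras $\mathcal F=\mathcal F_0\subset\cdots\subset\mathcal F_n=\mathcal E$. The *iterated risk* of $X$ is $R^{\mathbb F}(X)=Y_0$, where
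$$Y_n=X,\qquad Y_k=R(Y_{k+1}|\mathcal F_k).$$
Put $\overline R_n(X)=\bigvee_{\mathbb F}R^{\mathbb F}(X)$ and $\underline R_n(X)=\bigwedge_{\mathbb F}R^{\mathbb F}(X)$, over all flows with $n$ dates. Put also $\overline R_\infty=\bigvee_n\overline R_n$ and $\underline R_\infty=\bigwedge_n\underline R_n$.

Since $R^{\mathbb F}(X)=-\check R^{\mathbb F}(-X)$, statements about infima follow from statements about suprema by reflection.

The following assumption is in force throughout. For trivial $\mathcal F$ it says that the space is atomless.

**Assumption 2.5.** There is a random variable $\zeta$, uniform on $(0,1)$ and independent of $\mathcal F$.

We quote two standard results.

**Proposition 2.6** ([2, Propositions 7.47 and 7.50]). *Let $D$ be a Borel subset of a product of standard Borel spaces, with nonempty sections $D_u$, and let $f$ be an extended real Borel function on $D$. Then $B(u)=\sup_{v\in D_u}f(u,v)$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable selection $v(u)\in D_u$ with $f(u,v(u))\ge(B(u)-\varepsilon)\wedge\varepsilon^{-1}$.*

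**Proposition 2.7** ([6, Corollary 2.2.19 and Theorem 2.3.6]).

1. *(Cramér) If $Z_1,Z_2,\dots$ are bounded and i.i.d., then for every real $a$,*
$$P(Z_1+\cdots+Z_n\le na)^{1/n}\to\inf_{\gamma\le0}Ee^{\gamma(Z_1-a)}.$$
2. *(Gärtner–Ellis) Suppose $n^{-1}\ln Ee^{\gamma X_n}\to\Lambda(\gamma)$ for all real $\gamma$, with $\Lambda$ finite and differentiable. Let $I(a)=\sup_\gamma\{\gamma a-\Lambda(\gamma)\}$. Then $n^{-1}\ln P(X_n/n\in A)$ has upper limit at most $-\inf_AI$ for closed $A$, and lower limit at least $-\inf_AI$ for open $A$.*

## 3. On iterated conditional risk measures

Fix a risk functional $R$.

**Definition 3.1.** The *entropic defects* of $R$ are
$$\Delta^+(\gamma)=\sup_Y\{R(Y)-K_\gamma(Y)\},\qquad \Delta^-(\gamma)=\sup_Y\{K_\gamma(Y)-R(Y)\},$$
where $\gamma\in[-\infty,+\infty]$ and $Y$ ranges over bounded random variables.

Both defects are lower semicontinuous, with values in $[0,+\infty]$. The first is nonincreasing and vanishes at $+\infty$; the second is nondecreasing and vanishes at $-\infty$. Hence we may define
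$$\gamma^+=\min\{\gamma:R\le K_\gamma\},\qquad \gamma^-=\max\{\gamma:K_\gamma\le R\}.$$

**Proposition 3.2.** *For $X\in L^\infty_{\mathcal F}(\mathcal E)$ and $\gamma\in[-\infty,+\infty]$,*
$$K_\gamma(X|\mathcal F)-n\Delta^-(\gamma)\le\underline R_n(X)\le\overline R_n(X)\le K_\gamma(X|\mathcal F)+n\Delta^+(\gamma).$$

*Proof.* Along any flow, $Y_k\le K_\gamma(Y_{k+1}|\mathcal F_k)+\Delta^+(\gamma)$. Iterate this, using the tower property. The lower bound is symmetric. $\square$

**Example 3.3.** Suppose $R(Y)=\sup_Z\{E[ZY]-\alpha(Z)\}$, where $Z$ ranges over probability densities on an atomless space. Exchanging suprema and using the variational formula for relative entropy gives
$$\Delta^+(\gamma)=\sup_Z\{\gamma^{-1}E[Z\ln Z]-\alpha(Z)\},\qquad 0<\gamma<\infty.$$
For expected shortfall, whose densities satisfy $Z\le e^{\lambda}$ for a given $\lambda>0$, this equals $\lambda/\gamma$.

For $R_\beta$, use $E[Z\ln Z]\le\ln EZ^2$, which is an equality for normalized indicators. Maximizing $\gamma^{-1}\ln s-(s-1)/(2\beta)$ over $s\ge1$ gives
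$$\Delta^+(\gamma)=\frac1\gamma\ln\frac{2\beta}{\gamma}-\frac1\gamma+\frac1{2\beta},\qquad 0<\gamma\le2\beta.\tag{3.1}$$
Thus $\gamma^+=2\beta$, and by monotonicity $\Delta^+(\gamma)=+\infty$ for $\gamma\le0$.

Since $R_\beta\ge E$, we have $\Delta^-(\gamma)=0$ for $\gamma\le0$. For $\gamma>0$, take $Y=t1_A$ with $P(A)=t^{-2}$ and let $t\to\infty$. Then $R_\beta(Y)\le E\ell_\beta(Y)$ stays bounded while $K_\gamma(Y)\to\infty$. So $\Delta^-(\gamma)=+\infty$, and $\gamma^-=0$.

To show that Proposition 3.2 is sharp we must construct flows. It is enough to do so on finite spaces.

**Definition 3.4.** A *tree of depth $n$* is an adapted real process $T_0,\dots,T_n$ on a finite filtered probability space, with trivial initial $\sigma$-algebra $\mathcal G_0$, such that $T_k\le R(T_{k+1}|\mathcal G_k)$ for $k<n$. For a law $\mu$, let $B_n(\mu)$ be the supremum of $T_0$ over trees of depth $n$ with $T_n\preceq\mu$. Let $B_\infty=\sup_nB_n$.

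A tree can be lengthened by repeating its last value, so $B_n$ is nondecreasing in $n$.

**Lemma 3.5.** *If $\mu_\omega$ is the conditional law of $X\in L^\infty_{\mathcal F}(\mathcal E)$ given $\mathcal F$, then $\overline R_n(X)(\omega)\ge B_n(\mu_\omega)$ almost surely.*

*Proof.* Let $q_\omega$ be the quantile function of $\mu_\omega$, and $\lambda_\omega$ the conditional law of $(X,\zeta)$ given $\mathcal F$. Put
$$U=\lambda_\omega\{(s,t):\ s<X,\ \text{or } s=X\text{ and }t\le\zeta\}.$$
Under $\lambda_\omega$, the second coordinate has a continuous law on every atom of the first. So, given $\mathcal F$, the variable $U$ is a distributional transform of $X$ [17]. It is therefore uniform and independent of $\mathcal F$, and $X=q_\omega(U)$ a.s.

Every tree of depth $n$ can be coded on some $\{1,\dots,d\}^n$ with the coordinate filtration. These codes form a countable union of Borel subsets of Euclidean spaces, and the relation $T_n\preceq\mu$ is Borel. Apply Proposition 2.6, and replace the selection by a Borel map that agrees with it almost everywhere for the law of $\mu_\omega$. We obtain an $\mathcal F$-measurable random tree with
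$$T_n\preceq\mu_\omega,\qquad T_0\ge(B_n(\mu_\omega)-\varepsilon)\wedge\varepsilon^{-1}.$$

Order its leaves by the value of $T_n$, breaking ties lexicographically. Cut $(0,1)$ into consecutive intervals whose lengths are the leaf probabilities, and let $W=(W_1,\dots,W_n)$ be the leaf whose interval contains $U$. Given $\mathcal F$, the leaf $W$ has the law prescribed by the tree. Also $T_n(W)$ is the $U$-quantile of $T_n$, so $T_n(W)\le X$ a.s.

Take $\mathcal F_k=\mathcal F\vee\sigma(W_1,\dots,W_k)$ for $k<n$. Backward induction and monotonicity give $Y_k\ge T_k(W)$, so $R^{\mathbb F}(X)\ge T_0$. Let $\varepsilon\downarrow0$. $\square$

The next reduction uses the two-point randomization familiar from Skorokhod embedding.

**Lemma 3.6.** *Let $\gamma$ and $c$ be real. If $B_\infty\ge K_\gamma-c$ on all laws supported by at most two points, then the same holds on all compactly supported laws.*

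*Proof.* By rounding down, it suffices to consider a finitely supported $\mu$. Put $r=K_\gamma(\mu)$. The laws $\nu$ on its support with $\int\phi_\gamma\,d\nu=\phi_\gamma(r)$ form a hyperplane section of a simplex. The extreme points of this section have at most two atoms, and $\mu$ is a finite mixture of them.

For each component choose a tree with initial value at least $r-c-\varepsilon$ and terminal law dominated by that component. Give these trees a common depth, and prefix one date at which the component is drawn. The resulting tree can be started at $r-c-\varepsilon$, and its terminal law is dominated by $\mu$. $\square$

## 4. Optimization of conditional risk measures over information flows

**Problem 4.1.** Maximize and minimize $R^{\mathbb F}(X)$ over all information flows with $n$ dates.

**Definition 4.2.** A sequence $(\mu_n)$ of compactly supported laws is *regular* if
$$n^{-1}K_\gamma(\mu_n)\to\kappa(\gamma)\qquad\text{for every }\gamma\in[-\infty,+\infty],$$
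where $\kappa$ is real and continuous on $[-\infty,+\infty]$ and $\Lambda(\gamma)=\gamma\kappa(\gamma)$ is differentiable on $\mathbb R$. A sequence $(X_n)$ in $L^\infty_{\mathcal F}(\mathcal E)$ is *regular* if its conditional laws given $\mathcal F$ form a regular sequence almost surely. In that case $\kappa$ may depend on $\omega$.

Our main result solves Problem 4.1 to first order for such sequences.

**Theorem 4.3.** *Let $R$ be any risk functional and $(X_n)$ a regular sequence. Then, almost surely,*
$$\frac{\overline R_n(X_n)}n\to\min_{\gamma\in[-\infty,+\infty]}\{\kappa(\gamma)+\Delta^+(\gamma)\},\qquad
\frac{\underline R_n(X_n)}n\to\max_{\gamma\in[-\infty,+\infty]}\{\kappa(\gamma)-\Delta^-(\gamma)\}.$$

When the number of dates is unrestricted, no regularity is needed.

**Theorem 4.4.** *For every real $\gamma<\gamma^+$ there is a constant $c$, depending only on $R$ and $\gamma$, such that*
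$$K_\gamma(X|\mathcal F)-c\le\overline R_\infty(X)\le K_{\gamma^+}(X|\mathcal F)\qquad\text{for all }X\in L^\infty_{\mathcal F}(\mathcal E).$$
*One may take $c=\|Y\|_\infty$ for any bounded $Y$ with $K_\gamma(Y)<R(Y)=0$. Likewise, for every real $\gamma>\gamma^-$ there is a constant $c$ such that*
$$K_{\gamma^-}(X|\mathcal F)\le\underline R_\infty(X)\le K_\gamma(X|\mathcal F)+c\qquad\text{for all }X\in L^\infty_{\mathcal F}(\mathcal E).$$

**Corollary 4.5.** *Let $L_1,L_2,\ldots\in L^\infty_{\mathcal F}(\mathcal E)$ be i.i.d. given $\mathcal F$, and put $\Sigma_N=L_1+\cdots+L_N$. If $n/N_n\to\tau\in(0,\infty)$, then almost surely*
$$\frac{\overline R_n(\Sigma_{N_n})}{N_n}\to\min_\gamma\{K_\gamma(L_1|\mathcal F)+\tau\Delta^+(\gamma)\},\qquad
\frac{\underline R_n(\Sigma_{N_n})}{N_n}\to\max_\gamma\{K_\gamma(L_1|\mathcal F)-\tau\Delta^-(\gamma)\}.$$
*Moreover, $\overline R_\infty(\Sigma_N)/N\to K_{\gamma^+}(L_1|\mathcal F)$ and $\underline R_\infty(\Sigma_N)/N\to K_{\gamma^-}(L_1|\mathcal F)$.*

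*Proof.* The sequence $(\Sigma_{N_n})$ is regular with $\kappa(\gamma)=K_\gamma(L_1|\mathcal F)/\tau$, so Theorem 4.3 gives the first two limits. For the others, divide the inequalities of Theorem 4.4 by $N$, let $N\to\infty$, and then let $\gamma\to\gamma^\pm$. If $\gamma^+=-\infty$ or $\gamma^-=+\infty$, then $R$ equals $K_{-\infty}$ or $K_{+\infty}$ and the claim is immediate. $\square$

For monotone mean–variance, Theorem 4.4 holds at the critical index itself, and the best constant can be found. Write $\overline V_\beta(x)=\bigvee_{\mathbb F}R_\beta^{\mathbb F}(-x)$, over flows of all lengths.

**Theorem 4.6.** *For every $x\in L^2_{\mathcal F}(\mathcal E)$,*
$$\rho_{2\beta}(x)-\frac{c_*}\beta\le\overline V_\beta(x)\le\rho_{2\beta}(x),\qquad c_*=\ln(e-1)-\frac{e-2}{e-1}=0.1233\ldots$$
*The constant $c_*$ cannot be decreased. In particular, $\overline V_\beta(x)$ is finite exactly where $E[e^{-2\beta x}|\mathcal F]$ is finite.*

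The proof of Theorem 4.3 depends on the following domination lemma.

**Lemma 4.7.** *Let $(\mu_n)$ be regular with limit $\kappa$. Let $\nu_1,\dots,\nu_d$ be finitely supported laws such that $\nu_1=\delta_w$ with $w<\kappa(+\infty)$, and*
$$\min_jK_\gamma(\nu_j)\le\kappa(\gamma)\qquad\text{for every real }\gamma.$$
*Let $\varepsilon>0$. For all large $n$ there are, on a finite probability space, a filtration $\mathcal H_0\subset\cdots\subset\mathcal H_n$, with $\mathcal H_0$ possibly nontrivial, and adapted variables $Z_1,\dots,Z_n$ such that:*

1. *the conditional law of $Z_{k+1}$ given $\mathcal H_k$ is always one of the $\nu_j$;*
2. $Z_1+\cdots+Z_n-2\varepsilon n\preceq\mu_n$.

*Proof.* Put $m=\kappa(0)=\Lambda'(0)$ and $m_\pm=\kappa(\pm\infty)$. The function $\Lambda$ is convex, and $\Lambda'$ is nondecreasing with limits $m_-$ and $m_+$. Its conjugate $I$ is finite on $(m_-,m_+)$ and vanishes only at $m$. By convexity,
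$$I(a')<I(a)\quad\text{if }I(a')<\infty\text{ and either }m\le a'<a\text{ or }a<a'\le m.\tag{4.1}$$

Choose $\Gamma>0$ with $w<\kappa(\gamma)$ for $\gamma\ge\Gamma$. For each real $\gamma$ choose $j(\gamma)$ with $K_\gamma(\nu_{j(\gamma)})\le\kappa(\gamma)$, taking $j(\gamma)=1$ for $\gamma\ge\Gamma$. Then
$$\int e^{\gamma z}\nu_{j(\gamma)}(dz)\ \begin{cases}\le e^{\Lambda(\gamma)},&\gamma\ge0,\\ \ge e^{\Lambda(\gamma)},&\gamma\le0.\end{cases}\tag{4.2}$$

*Step 1: the construction.* Let $A$ be the finite set $\{m\}\cup(\varepsilon\mathbb Z\cap(m_-,m])$. For $a\in A$ and $\gamma\le0$, (4.2) gives
$$\max_j\int e^{\gamma(z-a)}\nu_j(dz)\ge e^{\Lambda(\gamma)-\gamma a}\ge e^{-I(a)}.$$
These integrals are convex in $\gamma$. The minimax theorem, applied on the compact simplex of weights, yields a mixture $\bar\nu_a=\sum_jp^a_j\nu_j$ with
$$\inf_{\gamma\le0}\int e^{\gamma(z-a)}\bar\nu_a(dz)\ge e^{-I(a)}.\tag{4.3}$$

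Draw $a$ uniformly from $A$, and then draw $J_0,\dots,J_{n-1}$ independently from $p^a$. These draws generate $\mathcal H_0$. Start with $\theta_0=0$ and write $\gamma_k=\theta_k^+$. Given $\mathcal H_k=\mathcal H_0\vee\sigma(Z_1,\dots,Z_k)$, draw
$$Z_{k+1}\sim\begin{cases}\nu_{j(\gamma_k)},&\theta_k>0,\\ \nu_{J_k},&\theta_k\le0,\end{cases}$$
and set
$$g_k=Z_{k+1}-\Lambda'(\gamma_k),\qquad \theta_{k+1}=\theta_k+g_k/\sqrt n.$$
Property (1) holds by construction. There is a constant $C$, independent of $n$, with $|g_k|\le C$. Put $S_k=Z_1+\cdots+Z_k$.

*Step 2: a sure bound.* If $\theta_k\ge\Gamma$, then $g_k=w-\Lambda'(\gamma_k)\le w-\kappa(\gamma_k)<0$. Hence $\theta_k\le\Gamma+C$ for all $k$, and
$$S_n=\sqrt n\,\theta_n+\sum_{k<n}\Lambda'(\gamma_k)\le nm_++(\Gamma+C)\sqrt n.\tag{4.4}$$

*Step 3: the upper tail.* The function $\frac12(\theta^+)^2$ has the 1-Lipschitz derivative $\theta^+$. Summing its increments along $(\theta_k)$ gives
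$$\tfrac12\gamma_n^2\le n^{-1/2}\sum_{k<n}\gamma_kg_k+\tfrac12C^2.$$
For $\gamma\ge0$ we also have $n^{-1/2}\gamma\sum_{k<n}g_k=\gamma\theta_n\le\frac12\gamma^2+\frac12\gamma_n^2$. Therefore
$$\sum_{k<n}(\gamma-\gamma_k)g_k\le\tfrac12\sqrt n\,(\gamma^2+C^2).$$
Since $\Lambda(\gamma)\ge\Lambda(\gamma_k)+(\gamma-\gamma_k)\Lambda'(\gamma_k)$, it follows that
$$\gamma S_n-n\Lambda(\gamma)\le\sum_{k<n}\big(\gamma_kZ_{k+1}-\Lambda(\gamma_k)\big)+\tfrac12\sqrt n\,(\gamma^2+C^2).$$
The exponential of the last sum has expectation at most 1. Indeed, a term vanishes when $\theta_k\le0$, and otherwise its exponential has conditional mean at most 1 by (4.2). Markov's inequality, followed by optimization over $\gamma\ge0$, gives
$$\limsup_n n^{-1}\ln P(S_n>na)\le-I(a),\qquad a>m.\tag{4.5}$$

*Step 4: the lower tail.* Fix $a\in A$ and condition on its having been drawn. Along a path with $S_k\le km$ for all $k$, induction shows that $\theta_k=(S_k-km)/\sqrt n\le0$. Such a path therefore has the same probability as for a walk with i.i.d. steps of law $\bar\nu_a$.

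We now use the cyclic-shift argument of [18]. If $z_1+\cdots+z_n\le na\le nm$, then some cyclic shift of $(z_i-m)$ has all its partial sums nonpositive: start just after a maximal partial sum. Cyclic shifts preserve the i.i.d. law, so, unconditionally,
$$P(S_n\le na)\ge\frac1{n|A|}\,\bar\nu_a^{*n}((-\infty,na]).$$
By (4.3) and Cramér's theorem,
$$\liminf_n n^{-1}\ln P(S_n\le na)\ge-I(a),\qquad a\in A.\tag{4.6}$$

*Step 5: comparison.* Let $X_n$ have law $\mu_n$. We claim that for each $a\in\varepsilon\mathbb Z$ and all large $n$,
$$P(S_n>na)\le P(X_n>n(a-\varepsilon)).\tag{4.7}$$

- If $a>m_+$, the left side is eventually 0 by (4.4).
- If $m<a\le m_+$, choose $a'\in(m\vee(a-\varepsilon),a)$. By the Gärtner–Ellis theorem the right side is at least $e^{-nI(a')-o(n)}$. Now use (4.1) and (4.5).
- If $m_-<a\le m$, the same theorem gives $\limsup_n n^{-1}\ln P(X_n\le n(a-\varepsilon))\le-I(a-\varepsilon)$. Now use (4.1) and (4.6), and take complements.
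- If $a\le m_-$, the right side is eventually 1, since $\operatorname{ess\,inf}X_n/n\to m_-$.

The variables $S_n/n$ and $X_n/n$ lie in a fixed bounded interval, so (4.7) is automatic outside a fixed finite set of values of $a$. Hence, for large $n$, it holds for all $a\in\varepsilon\mathbb Z$ at once. For $na\le t<n(a+\varepsilon)$ it yields $P(S_n>t)\le P(X_n>t-2\varepsilon n)$. This is property (2). $\square$

*Proof of Theorem 4.3.* By reflection it suffices to treat the supremum. Put $\Phi=\min(\kappa+\Delta^+)$; the minimum is attained by lower semicontinuity. Proposition 3.2 gives $\limsup\overline R_n(X_n)/n\le\Phi$. By Lemma 3.5, it remains to prove
$$\liminf_n B_n(\mu_n)/n\ge\Phi\tag{4.8}$$
for every deterministic regular sequence $(\mu_n)$.

Fix $w<\Phi$, so that in particular $w<\kappa(+\infty)$. For each $\gamma\in[-\infty,+\infty]$ there is a bounded $Y$ with $R(Y)-K_\gamma(Y)>w-\kappa(\gamma)$. By uniform approximation we may take $Y$ finitely valued, and by translation we may arrange $R(Y)=w$. Then $K_\gamma(Y)<\kappa(\gamma)$, and this inequality persists on a neighbourhood of $\gamma$.

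By compactness, finitely many such laws, together with $\delta_w$, satisfy the hypothesis of Lemma 4.7. All of them have risk $w$. Apply that lemma to $(\mu_{n+1})$, which is regular with the same $\kappa$. Put $\mathcal G_{k+1}=\mathcal H_k$ and
$$T_0=n(w-2\varepsilon),\qquad T_{k+1}=Z_1+\cdots+Z_k+(n-k)w-2\varepsilon n\quad(0\le k\le n).$$
This is a tree of depth $n+1$ with $T_{n+1}\preceq\mu_{n+1}$. Thus $B_{n+1}(\mu_{n+1})\ge n(w-2\varepsilon)$ for large $n$. Letting $\varepsilon\downarrow0$ and $w\uparrow\Phi$ proves (4.8). $\square$

*Proof of Theorem 4.4.* Again we treat the supremum. The upper bound follows from Proposition 3.2. Since $\gamma<\gamma^+$, a variable $Y$ as in the statement exists. Rounding it upwards, we may assume that it is finitely valued, with $|Y|\le c$ and $K_\gamma(Y)<0\le R(Y)$.

By Lemmas 3.5 and 3.6, it suffices to show $B_\infty(\nu)\ge s-c$ whenever $\nu=(1-p)\delta_a+p\delta_b$, $a\le b$ and $s<K_\gamma(\nu)$. If $s\le a+c$, the constant tree with value $a$ does this.

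Otherwise $a+c<s<b$. Let $(W_k)$ start at $s$, take i.i.d. steps distributed as $Y$, and stop on leaving $(a+c,b)$. It stays in $[a,b+c]$, and it stops almost surely because $P(Y<0)>0$. Since $K_\gamma(Y)<0$, the process $\phi_\gamma(W_k)$ is a bounded supermartingale. The probability $p'$ of leaving upwards therefore satisfies
$$(1-p')\phi_\gamma(a)+p'\phi_\gamma(b)\le\phi_\gamma(s)<(1-p)\phi_\gamma(a)+p\phi_\gamma(b).$$
So $p'<p$, and $P(W_n>a+c)<p$ for large $n$. Then $(W_k-c)_{k\le n}$ is a tree with initial value $s-c$, and $W_n-c\preceq\nu$. $\square$

The last proof uses a process that drifts upwards until a single downward jump. Hobson and Klimmek [10] found processes of this kind to be extremal for variance swaps.

*Proof of Theorem 4.6.* By scaling we may take $\beta=1$; write $\ell=\ell_1$. Since $(1+t)^+\le e^t$, we have $\ell(t)\le(e^{2t}-1)/2$, and so $R_1\le K_2$ on all laws. The tower property gives the upper bound.

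For $t\ge0$ put $h(t)=-\ell(-t)$, so that $h'(t)=(1-t)^+$ and $h(\infty)=\frac12$. Define
$$H(t)=\frac{e^2t}{2-t}\quad(0\le t\le1),\qquad H(t)=e^{2t}\quad(t\ge1).$$
Then $H'=H/h$ on $(0,\infty)$.

Let $\psi(t)=e^{-2t}(1+H(t))$. On $(0,1)$, the derivative $\psi'$ has the sign of $e(1-t)-(2-t)$. On $[1,\infty)$, we have $\psi=1+e^{-2t}$. So $\psi$ increases from 1 until $t_*=(e-2)/(e-1)$ and then decreases to 1. Since $1+H(t_*)=(e-1)^2$,
$$e^{2t}\le1+H(t)\le e^{2(t+c_*)},\tag{4.9}$$
with equality on the right at $t_*$.

*The lower bound.* For $R_1$ we allow trees to take the value $-\infty$. The proof of Lemma 3.5 uses only measurability and monotonicity, so it now applies to unbounded $X$. Every law on $\mathbb R$ can be approximated from below by finitely supported laws on $[-\infty,\infty)$, with convergence of $K_2$. So the proof of Lemma 3.6 applies as well. It remains to show $B_\infty(\nu)\ge K_2(\nu)-c_*$ for
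$$\nu=(1-p)\delta_a+p\delta_b,\qquad -\infty\le a<b<\infty,\quad 0<p<1.$$

For $y>a$ and $0<s<1$,
$$R_1((1-s)\delta_a+s\delta_y)=y-\frac{1-s}s\,h(s(y-a))\ge y-\frac{1-s}s\,h(y-a).\tag{4.10}$$
Indeed, the minimizer in (2.1) is the mean if $s(y-a)\le1$, and is $y+1-1/s$ otherwise.

Fix $w\in(a,b)$, and put $\eta=(b-w)/n$ and $y_k=w+k\eta$. Start a process at $y_0$. From $y_k$, let it move to $y_{k+1}$ with probability $(1+\eta/h(y_{k+1}-a))^{-1}$; otherwise it jumps to $a$ and stays there. By (4.10) this is a tree. As $n\to\infty$, its probability of ending at $b$ tends to
$$\exp\Big(-\int_w^b\frac{dy}{h(y-a)}\Big).$$
Hence $B_\infty(\nu)\ge w$ whenever this number is less than $p$.

If $a=-\infty$, we obtain $B_\infty(\nu)\ge b+\frac12\ln p=K_2(\nu)$. Otherwise translate so that $a=0$. We obtain $B_\infty(\nu)\ge w_*$, where $H(w_*)=pH(b)$. By (4.9),
$$e^{2K_2(\nu)}=1+p(e^{2b}-1)\le1+H(w_*)\le e^{2(w_*+c_*)}.$$
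This proves the lower bound.

*Sharpness.* We first check that
$$H(z)\ge H(y)+H'(y)\ell(z-y),\qquad y>0,\ z\ge0.\tag{4.11}$$
Almost everywhere $H''\ge H'$. So for $z\ge y$ we have $H'(z)\ge H'(y)(1+z-y)$, and (4.11) follows by integration.

For $z\le y$, the right side of (4.11) equals $H'(y)G(z)$, where $G(z)=h(y)-h(y-z)$. Since $h'(u+v)\le h'(u)h'(v)$ for $u,v\ge0$,
$$G(z)=\int_0^zh'(y-z+v)\,dv\le G'(z)h(z).$$
Thus $G/H$ is nondecreasing on $(0,y]$, and its value at $y$ is $1/H'(y)$. Together with $G(0)=0$, this proves (4.11).

Let $Y\ge0$ be bounded and put $y=R_1(Y)$. Taking $c=y$ in (2.1) shows $E\ell(Y-y)\ge0$. So (4.11) gives $H(R_1(Y))\le EH(Y)$, which is trivial if $y=0$. By iteration,
$$H(R_1^{\mathbb F}(X))\le E[H(X)|\mathcal F]$$
for every flow and every bounded $X\ge0$.

Take $x=-b1_A$, with $b>t_*$, $A$ independent of $\mathcal F$ and $P(A)=H(t_*)/H(b)$. Then $\overline V_1(x)\le t_*$, whereas
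$$\rho_2(x)\to\tfrac12\ln(1+H(t_*))=t_*+c_*\qquad\text{as }b\to\infty.\quad\square$$

**Remark 4.8.** Consider a large sum of conditionally i.i.d. losses with $\tau$ dates per summand. For monotone mean–variance, Corollary 4.5 and Example 3.3 show that the smallest iterated risk per summand tends to $E[L_1|\mathcal F]$. The largest tends to
$$\min_{0<\gamma\le2\beta}\Big\{K_\gamma(L_1|\mathcal F)+\tau\Big(\frac1\gamma\ln\frac{2\beta}\gamma-\frac1\gamma+\frac1{2\beta}\Big)\Big\}.$$

For any $R$, disclosing one summand per date gives the risk $R(L_1|\mathcal F)$ per summand. If iterated risk does not depend on the flow, the last part of Corollary 4.5 therefore forces $R=K_{\gamma^+}$. This recovers the Kupper–Schachermayer characterization [13] in the present setting.

**Remark 4.9.** Differentiability cannot be dropped from Definition 4.2. Let $\mathcal F$ be trivial and let $R$ be expected shortfall as in Example 3.3. Take $X_n=n1_{A_n}$ with $P(A_n)=e^{-2\lambda n}$. Then $\Lambda(\gamma)=(\gamma-2\lambda)^+$, the function $\kappa$ is continuous, and $\min(\kappa+\Delta^+)=\frac12$. However, $R(Y)\le e^\lambda EY$ for $Y\ge0$, so $\overline R_n(X_n)\le ne^{-\lambda n}\to0$.

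We end by returning to portfolio selection. Problem 4.9 of [9] minimizes risk over the set $G$ of returns with a prescribed conditional mean and a bounded conditional norm. For $G\subset L^2_{\mathcal F}(\mathcal E)$, Theorem 4.6 shows that a minimizer $x^*$ of $\rho_{2\beta}$ on $G$ satisfies
$$\overline V_\beta(x^*)\le\bigwedge_{x\in G}\overline V_\beta(x)+\frac{c_*}\beta.$$
For many independent repetitions of an investment, entropic optimizers arise from every risk functional.

**Corollary 4.10.** *Let $\mathcal F$ be trivial, let $G$ be a nonempty compact subset of $L^\infty(\mathcal E)$, and let $n/N_n\to\tau\in(0,\infty)$. For $x\in G$ put $F_n(x)=N_n^{-1}\overline R_n(\Sigma_{N_n})$, where the summands are independent copies of $-x$. Suppose $x_n\in G$ and $F_n(x_n)-\inf_GF_n\to0$. Then every cluster point of $(x_n)$ minimizes $\rho_{\gamma^*}$ on $G$, for some $\gamma^*\in[-\infty,+\infty]$ that minimizes*
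$$\gamma\mapsto\min_G\rho_\gamma+\tau\Delta^+(\gamma).$$

*Proof.* By Lemma 3.5 and Proposition 3.2,
$$N_n^{-1}B_n(\Sigma_{N_n})\le F_n(x)\le\min_\gamma\{\rho_\gamma(x)+(n/N_n)\Delta^+(\gamma)\}.$$
Both bounds are 1-Lipschitz in $x$. The upper bound tends to $\Phi(x)=\min_\gamma\{\rho_\gamma(x)+\tau\Delta^+(\gamma)\}$, since this expression is finite and concave, hence continuous, in $\tau>0$. The lower bound has the same limit by (4.8).

So $F_n\to\Phi$ uniformly on $G$, and every cluster point $x^*$ minimizes $\Phi$. Let $\gamma^*$ attain the minimum defining $\Phi(x^*)$. Then $(x^*,\gamma^*)$ minimizes $\rho_\gamma(x)+\tau\Delta^+(\gamma)$ jointly, which gives both assertions. $\square$
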